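# Zero-Margin Cuts Cannot Learn Features: An Exponential Gap in Cutting-Plane Learning of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane learners for ReLU networks shrink a convex set of lifted parameters one label at a time. A label can be imposed as $yf_\theta(x)\ge0$ or as $yf_\theta(x)\ge1$. We show that these two choices differ exponentially. Start from any convex body, of any dimension, whose centroid predicts zero. If $T$ zero-margin cuts make the version space fit a labeling stably, then $\tilde O(T^2)$ random features, drawn before any label is seen, fit it too. The exponent 2 is optimal. Parity networks on $d$ bits need $\Omega(2^{d/2})$ such cuts for every depth of the lift and every query rule, and this order is sharp. With unit-margin cuts and a suitable body, the center-of-gravity method needs only $\tilde O(R^2\log P)$ cuts for two-layer networks of norm $R$ with $P$ activation patterns. For parities this is polynomial in $d$.

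## 1 Introduction

Neural networks can outperform kernel methods because they adapt their features to the labels. Convex reformulations (Pilanci & Ergen, 2020) replace this adaptation by a choice among a very large, fixed list of activation patterns. Zhang, Zhang & Pilanci (2025), whom we abbreviate ZZP, run a cutting-plane method in the resulting lifted space. They prove that each active cut at the center of gravity removes a constant fraction of the volume. That guarantee does not say how many cuts it takes to reach correct classifiers.

Their scheme contains two kinds of cut. The linear program for training requires $yf_\theta(x)\ge1$, which they justify by rescaling a solution of $yf_\theta(x)>0$. The active learner and its convergence theorem use $yf_\theta(x)\ge0$. Rescaling settles the matter for feasibility. We ask whether it also does so for learning: *can a learner that cuts through the origin select features, as a network does, if we are free to design its convex body and its lift?*

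We show that it cannot do so stably, while a learner that cuts at margin one can.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $(t)_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $T\ge1$ and $0<\delta\le1$.

The pool is $x_1,\dots,x_n$. A class of $M$ labelings $y\in\{\pm1\}^n$ forms the rows of a matrix $Y$. Its *sign-rank* $\mathrm{sr}(Y)$ is the least rank of a real matrix with the same strict signs. The *cube* is the pool of the $2^d$ points $(z,1)/\sqrt{d+1}$ with $z\in\{\pm1\}^d$. The *parities* are the $2^d$ orthogonal labelings $\prod_{i\in I}z_i$.

## 3 Preliminaries

**Lifts.** A *lift* consists of a log-concave probability density $\mu$ on $\mathbb R^N$ and a vector $a_x\in\mathbb R^N$ for each input $x$. It predicts $f_\theta(x)=\langle a_x,\theta\rangle$, and we put $a_j=a_{x_j}$. Usually $\mu$ is uniform on a convex body $\mathcal T^0$. The lift may depend on the pool and the class, but not on the target. Inputs may include synthesized points outside the pool. We call the lift *neutral* if the mean of $\mu$ predicts zero at every input.

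**The Lifts of ZZP.** At every depth, the lifts in their Theorems 4.1 and 4.2 have the form

$$f_\theta(x)=\sum_{b=1}^B s_b(x)\langle x,u_b\rangle,\qquad s_b(x)\in\{0,\pm1\},\qquad \theta=(u_b)_b\in Q. \tag{1}$$

Here $Q$ is the convex cone of activation constraints on the pool, which involves no labels. Volume is taken in the span of $Q$. We have $B=2P$ for two layers and $B=\prod_i2P_i$ in general, where $P_i$ counts the patterns of layer $i$.

Exchanging the positive and negative branches of the output preserves $Q$ and negates $f$. Hence $Q$ intersected with the Euclidean ball, the group-lasso ball, or any body invariant under this exchange is neutral.

**Cuts and Fitting (This Work).** A *zero-margin cut* imposes $yf_\theta(x)\ge0$, and a *unit-margin cut* imposes $yf_\theta(x)\ge1$. The *version space* is $\mu$ conditioned on the cuts, which are assumed to leave positive mass. Like the budget of ZZP, we count cuts.

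**Definition 3.1.** A version space with mean $m$ and covariance $\Sigma$ *$\delta$-fits* $y$ if

$$y_j\langle a_j,m\rangle>\delta\,(a_j^\top\Sigma a_j)^{1/2}\quad\text{for all }j. \tag{2}$$

A labeled point $(x,y)$ is *contested* if at least a quarter of the version space has $yf_\theta(x)\le0$.

Condition (2) says that every $\theta$ with $|\Sigma^{-1/2}(\theta-m)|\le\delta$ is correct on the pool. This is the usual accuracy measure for a centroid computed by sampling.

A point that violates (2) is misclassified by a fraction at least $1/e-\delta$ of the version space, by fact (F1) in Appendix B. Consequently, **a version space with no contested pool point $\frac1{10}$-fits the labeling.** Our lower bounds therefore limit the contraction of the version space itself, whichever center is used to choose the queries.

**Outline.** Section 4 gives the geometric tool. Section 5 treats zero-margin cuts and Section 6 treats unit-margin cuts. Prior work and proofs are in the appendices.

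## 4 Key Observation: $T$ Cuts Through the Origin Affect $O(T)$ Directions

A *$T$-cone* $K$ is an intersection of at most $T$ closed halfspaces whose boundaries contain the origin, with $\mu(K)>0$. We write $\mu_K$ for $\mu$ conditioned on $K$ and $\mathbb E_K$ for its expectation.

Two cuts can already make $\mu(K)$ arbitrarily small, so arguments that charge for lost volume do not apply. The next inequality does not involve $\mu(K)$.

**Lemma 4.1.** *Let $\mu$ be log-concave with mean zero, and let $K$ be a $T$-cone. For all convex sets $A,A'$,*

$$\mu\Big(\frac{A+A'}2\Big)\ge7^{-T}\mu(A)\,\mu_K(A').$$

**Proposition 4.2.** *If $\mu$ also has identity covariance, then:*

*(a) the mean of $\mu_K$ has norm at most $CT$;*

*(b) there is a subspace $W$ of dimension at most $CT$ such that, for every $a$, the standard deviation of $\langle a,\theta\rangle$ under $\mu_K$ is at least $c\,\mathrm{dist}(a,W)$.*

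*Proof.* See Appendix B. Part (b) uses the solution of the slicing problem by Klartag & Lehec (2024). ∎

## 5 Zero-Margin Cuts

### 5.1 Reduction to Random Features

The results of this subsection allow arbitrary cuts through the origin, even ones chosen by someone who knows the target. They therefore hold for every query rule, with or without query synthesis.

**Theorem 5.1 (Random features).** *In a neutral lift, suppose that some version space with at most $T$ zero-margin cuts $\delta$-fits $y$. Draw $g_1,\dots,g_D$ independently from $N(0,\mathrm{Cov}\,\mu)$, where*

$$D\ge C(T/\delta)^2\log(2n/\eta),\qquad 0<\eta<1.$$

*With probability at least $1-\eta$, a linear combination of $f_{g_1},\dots,f_{g_D}$ has signs $y$ on the pool. If the hypothesis holds for every row of $Y$, then*

$$\mathrm{sr}(Y)\le C(T/\delta)^2\log(2Mn).$$

*Proof.* See Appendix C.1. ∎

Conversely, if $\mathrm{sr}(Y)=r$, take a Gaussian lift in $\mathbb R^r$. Each target's open set of correct parameters contains a simplicial cone, apart from its apex. So $r$ synthesized cuts leave no contested point. Sign-rank thus determines the least number of zero-margin cuts up to a square and a logarithm.

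Every sign-rank lower bound now gives a lower bound on cuts. Here is one example.

**Corollary 5.2.** *For large $d$ and every neutral lift on the cube, some ReLU network with three hidden neurons needs at least $\delta\,2^{c\sqrt d}$ zero-margin cuts to be $\delta$-fitted.*

*Proof.* For integer-valued affine $\ell_1,\ell_2$, the function $\frac12-(-\ell_1)_+-(-\ell_2)_+$ is positive where $\ell_1,\ell_2\ge0$ and negative elsewhere. There are $2^{O(d^2)}$ intersections of two halfspaces on the cube, and their sign-rank is $2^{\Omega(\sqrt d)}$ (Bun & Juvekar, 2026). Apply Theorem 5.1. ∎

For orthogonal targets, a direct argument avoids the square.

**Theorem 5.3 (Spectral bound).** *In a neutral lift, if every row of $Y$ can be $\delta$-fitted with at most $T$ zero-margin cuts, then*

$$T\ge c\,\delta\,\frac{\sqrt{Mn}}{\|Y\|}.$$

*In particular, $M$ orthogonal labelings require $T\ge c\delta\sqrt M$.*

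*Proof.* See Appendix C.2. ∎

Forster's (2002) theorem gives a bound of this form for the dimension $N$. Theorem 5.3 gives it for the number of cuts, with $N$ unrestricted.

### 5.2 Activation Constraints Added One Query at a Time

So far, activation constraints have been imposed from the start or omitted. Algorithm 2 of ZZP starts from the Euclidean ball and adds them only at queried points, and their implementation samples the patterns. We treat this case separately.

Draw $w_1,\dots,w_P$ independently and uniformly from the unit sphere of $\mathbb R^{d+1}$, and put

$$f_\theta(x)=\sum_{i=1}^P\mathbf 1\{\langle w_i,x\rangle\ge0\}\,\langle x,u_i-u_i'\rangle.$$

At any time, the activation constraints read $u_i,u_i'\in Q_i$, where $Q_i$ is a closed convex cone containing $w_i$.

**Theorem 5.4.** *Let the pool be the cube and let $P$ be arbitrary. With probability at least $0.99$ over the $w_i$, some parity has the following property. If the unit ball, restricted by any such cones $Q_i$ and by $T$ zero-margin cuts, $\delta$-fits that parity, then*

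$$T\ge c\,\delta\,d^{-13}\,2^{d/2}.$$

*Proof.* See Appendix C.3. ∎

### 5.3 Sharpness

**Proposition 5.5.** *For every $Y$, each of the following holds in some neutral lift.*

*(a) Every row can be $\delta$-fitted with $O(1+\delta\sqrt M)$ zero-margin cuts at synthesized points.*

*(b) Every run of zero-margin cuts at contested pool points stops within $O(\sqrt{M\log2n})$ cuts.*

*(c) Every run of zero-margin cuts at pool errors of the exact centroid stops within $\log_2(2M)$ cuts.*

*Proof.* See Appendix C.4. ∎

Part (a) shows that Theorem 5.3 has the right order for orthogonal classes. Some $M\times M$ sign matrices have sign-rank $\Omega(M)$ (Alon et al., 1985), so (a) also shows that Theorem 5.1 is tight up to the logarithm.

Part (c) shows that a stability requirement is necessary. An exact centroid can imitate the halving algorithm, although the version space around it remains undecided.

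## 6 Unit-Margin Cuts

For a lift of the form (1), define

$$\|\theta\|_p=\Big(\sum_b|u_b|^p\Big)^{1/p},\qquad q=2+\log B,\qquad p=\frac q{q-1}.$$

**Theorem 6.1.** *Suppose that $\theta^*\in Q$ has $\|\theta^*\|_1\le R$, and that every labeled point presented satisfies $|x|\le1$ and $yf_{\theta^*}(x)\ge1$. Start from $\mathcal T^0=Q\cap\{\|\theta\|_p\le2R\}$. Then every run makes at most*

$$710\,R^2\,(2+\log B)\,\log(2+2eR)$$

*unit-margin cuts at contested points.*

*Proof.* See Appendix D.1. ∎

Errors of the centroid are contested, so the theorem bounds the center-of-gravity method at any depth. The lifted dimension enters only through $\log B$. The reason is that each cut lowers the log-volume by an amount proportional to $N$, where Grünbaum's inequality guarantees only a constant.

**Corollary 6.2 (Exponential gap).** *Let the targets be the parities on the cube. Each is a ReLU network with at most $d+1$ hidden neurons.*

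*(i) In every neutral lift, some parity still has a contested pool point after any sequence of fewer than $c\,2^{d/2}$ zero-margin cuts.*

*(ii) In the two-layer lift of ZZP with all patterns and the neutral body of Theorem 6.1, every run of unit-margin cuts at contested pool points stops within $O(d^7\log d)$ cuts.*

*Proof.* See Appendix D.2. ∎

Part (i) is consistent with the geometric contraction proved by ZZP. Together they imply that, for some parity, the correct classifiers have initial mass at most $\exp(-c\,2^{d/2})$.

## 7 Conclusion and Limitation

For stable fitting from a neutral start, zero-margin cuts are as weak as random features up to a square, whatever the depth or the body. Moving the cuts to margin one and changing the initial norm gives a polynomial bound for networks of bounded norm.

The results have four limitations.

1. The lower bounds concern stable fitting of the whole pool. They do not cover a constant error rate, or a center that is correct while the version space is not.
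2. Neutrality is needed, as an example in Appendix C.4 shows.
3. Constraints added one query at a time are treated only for the Euclidean ball with independently sampled two-layer patterns.
4. Theorem 6.1 counts cuts. It does not bound running time, or the labels inspected while searching for an error.

## A Prior Work

**Cutting-Plane Learning.** The centroid of the version space is the Bayes point of Herbrich et al. (2001). Louche & Ralaivola (2015) use it with zero-margin cuts, and ZZP extend their scheme to networks. Bertsimas & Vempala (2004) analyze approximate centroids. The mistake bound of Gilad-Bachrach et al. (2004) for the Bayes point grows linearly with the dimension, which is exponential here.

The $p$-norm perceptron (Grove et al., 2001) already makes $O(R^2\log B)$ mistakes, and our choice of $p$ comes from it. Theorem 6.1 shows that the centroid method nearly matches that bound. Its volume step adapts the proof by Arias-de-Reyna et al. (1998) of the Gromov–Milman concentration theorem.

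**Limits of Linear Methods.** Forster (2002), Ben-David et al. (2002), Bun et al. (2019), Kamath et al. (2020) and Bun & Juvekar (2026) bound the dimension or Euclidean margin of linear representations. Those bounds do not restrict the number of cuts, because a lift may have any dimension and a general centroid obeys no representer theorem. Bhattacharya et al. (2016) prove that particular shrinkage priors are suboptimal for sparse estimation. We know of no earlier lower bound on cuts that holds for all neutral convex lifts.

Our last step for Theorem 5.1 is a random projection in the style of Arriaga & Vempala (1999). The tilt used for Theorem 5.3 plays the role of Forster's change of basis.

**Convex Geometry.** Lemma 4.1 is in the tradition of the Rogers–Shephard inequalities for sections and projections. Paouris (2006) compares central sections with moments of linear functionals. The passage from slicing to small-ball estimates appears in Dafnis & Paouris (2010).

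## B Deferred Proofs in Section 4

We use the Prékopa–Leindler inequality, the log-concavity of marginals, and four known facts.

- **(F1)** A real log-concave variable lies below its mean with probability at least $1/e$. If its variance is one, its density is at most one (Lovász & Vempala, 2007).
- **(F2)** There are $C_0$ and $c_0\in(0,1]$ such that every real log-concave $\xi$ has $\|\xi\|_{L^2}\le C_0\mathbb E|\xi|$, and has $\mathbb Ee^{2\xi}\le e$ whenever $\|\xi\|_{L^2}\le c_0$. This follows from Borell's lemma (Brazitikos et al., 2014).
- **(F3)** A log-concave density $\rho$ on $\mathbb R^r$ with mean zero has $\sup\rho\le e^r\rho(0)$ (Fradelizi, 1997).
- **(F4)** If its covariance is also the identity, then $\sup\rho\le L^r$ for an absolute constant $L\ge1$ (Klartag & Lehec, 2024, combined with (F3)).

### B.1 Proof of Lemma 4.1

Let $E$ be the span of the normals of the cuts, and let $r=\dim E\le T$. Then $K=\Gamma+E^\perp$ for a cone $\Gamma\subseteq E$.

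For $z\in E$, let $\rho_A(z)$ be the integral of the density of $\mu$ over $A\cap(z+E^\perp)$. Put $\rho=\rho_{\mathbb R^N}$. Prékopa–Leindler on the fibers gives

$$\rho_{(A+A')/2}\Big(\frac{z+z'}2\Big)\ge\sqrt{\rho_A(z)\rho_{A'}(z')}.$$

Integrate over $z$, use $\sqrt{\rho_A}\ge\rho_A/\sqrt{\sup\rho}$, and take the supremum over $z'$. This yields

$$2^r\mu\Big(\frac{A+A'}2\Big)\ge\mu(A)\sqrt{\frac{\sup\rho_{A'}}{\sup\rho}}. \tag{3}$$

Next, $\rho(z/2)\ge\sqrt{\rho(0)\rho(z)}$ and $\Gamma/2=\Gamma$. Therefore

$$\mu(A'\cap K)\le\sqrt{\sup\rho_{A'}}\int_\Gamma\sqrt{\rho}\le\sqrt{\frac{\sup\rho_{A'}}{\rho(0)}}\int_\Gamma\rho(z/2)\,dz=2^r\mu(K)\sqrt{\frac{\sup\rho_{A'}}{\rho(0)}}. \tag{4}$$

Combining (3), (4) and (F3) proves the inequality with constant $(4\sqrt e)^{-r}\ge7^{-T}$. ∎

### B.2 A Functional Form

Write $Z(\psi)=\int e^{-\psi}d\mu$.

**Lemma B.1.** *In the setting of Lemma 4.1, let $\psi$ be convex and Lipschitz with $Z(2\psi)<\infty$. Then*

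$$\log\frac{Z(\psi)}{Z(2\psi)}\le\mathbb E_K\psi+3T.$$

*Proof.* Apply Lemma 4.1 to the sets $\{\psi\le t\}$ and $\{\psi\le s\}$. By convexity,

$$\mu(2\psi-s\le t)\ge7^{-T}\mu(\psi\le t)\,\mu_K(\psi\le s).$$

Integrating against $e^{-t}dt$ gives $e^sZ(2\psi)\ge7^{-T}Z(\psi)\,\mu_K(\psi\le s)$.

Put $s_0=\log(Z(\psi)/Z(2\psi))-T\log7$. We have shown that $\mu_K(\psi\le s)\le e^{s-s_0}$ for all $s$. Hence $\mathbb E_K(s_0-\psi)_+\le1$. The claim follows because $1+T\log7\le3T$. ∎

### B.3 Proof of Proposition 4.2

Let $m$ be the mean of $\mu_K$.

(a) Take $\ell(\theta)=c_0\langle v,\theta\rangle$ with $|v|=1$. Jensen's inequality gives $Z(-\ell)\ge1$, and (F2) gives $Z(-2\ell)\le e$. Lemma B.1 with $\psi=-\ell$ yields $\ell(m)\le3T+1$. So $|m|\le4T/c_0$.

(b) Fix an integer $h$ with $2^h\ge12eL$. Let $W$ be spanned by the eigenvectors of $\mathrm{Cov}\,\mu_K$ with eigenvalue below $4^{-h}$. The bound on standard deviations then holds with $c=2^{-h}$. It remains to bound $r=\dim W$, and we may assume $r\ge1$.

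Let $\Pi$ be the orthogonal projection onto $W$, and set

$$A_0=\{|\Pi\theta|\le\sqrt{2r}\},\qquad A'=\{|\Pi(\theta-m)|\le2^{-h}\sqrt{2r}\},\qquad A_{i+1}=\frac{A_i+A'}2.$$

Markov's inequality gives $\mu(A_0)\ge\frac12$ and $\mu_K(A')\ge\frac12$. Applying Lemma 4.1 $h$ times gives $\mu(A_h)\ge2^{-h-1}7^{-hT}$.

On the other hand, $\Pi A_h$ is a ball of radius at most $2^{1-h}\sqrt{2r}$. Its volume is at most $(12\cdot2^{-h})^r$. Applying (F4) to the marginal on $W$ gives $\mu(A_h)\le(12L\,2^{-h})^r\le e^{-r}$. Thus $r\le hT\log7+(h+1)\log2\le CT$. ∎

## C Deferred Proofs in Section 5

In a neutral lift, translating $\theta$ by the mean of $\mu$ changes no prediction. We may therefore assume that $\mu$ has mean zero. Any $T$ zero-margin cuts then define a $T$-cone.

### C.1 Proof of Theorem 5.1

After a linear change of variables, $\mathrm{Cov}\,\mu=I$. Let $K$ be the fitting cone and $m$ the mean of $\mu_K$. Enlarge the subspace $W$ of Proposition 4.2 so that it contains $m$, and put $r=\dim W$. By (2) and that proposition,

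$$r\le CT,\qquad|m|\le CT,\qquad y_j\langle a_j,m\rangle>c\delta\,\mathrm{dist}(a_j,W). \tag{5}$$

Let $G$ have columns $g_1,\dots,g_D$. Let $G_W:\mathbb R^D\to W$ be $G$ followed by the projection onto $W$, and define

$$\alpha=G_W^\top(G_WG_W^\top)^{-1}m.$$

Then $G_W\alpha=m$. By the standard identity for inverse Wishart matrices, $|\alpha|^2=|m|^2/\chi$, where $\chi$ is chi-squared with $D-r+1$ degrees of freedom.

The component of $G$ orthogonal to $W$ is independent of $G_W$. So, given $G_W$, the prediction $\langle a_j,G\alpha\rangle$ is Gaussian with mean $\langle a_j,m\rangle$ and variance $|\alpha|^2\mathrm{dist}(a_j,W)^2$. By (5), with $\beta=c\delta/T\le1$,

$$\Pr\big[y_j\langle a_j,G\alpha\rangle\le0\big]\le\mathbb Ee^{-\beta^2\chi/2}=(1+\beta^2)^{-(D-r+1)/2}.$$

For the stated $D$, this is at most $\eta/n$. A union bound over $j$ proves the first claim.

For the second, take $\eta=1/(2M)$ and a union bound over the rows. A single $G$ then serves all of them. ∎

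### C.2 Proof of Theorem 5.3

Put $k=12T$. Since $\|Y\|\ge\sqrt M$, the claim is trivial when $k\ge n$, so assume $k<n$.

We may also assume that the $a_j$ are linearly independent. To arrange this, append $n$ independent coordinates uniform on $[-1,1]$, replace $a_j$ by $(a_j,\epsilon e_j)$, and keep the cuts unchanged. For small $\epsilon$, the finitely many strict inequalities (2) survive. Write $f_j(\theta)=\langle a_j,\theta\rangle$.

**Step 1: a balanced tilt.** For $t\in(0,\infty)^n$, define

$$\phi_t=\sum_jt_j|f_j|,\qquad F(t)=\log Z(\phi_t)+\frac kn\sum_j\log t_j.$$

Every subfamily of the $f_j$ has a bounded joint density. Hence $Z(\phi_t)\le C_\mu\prod_{j:\,t_j>1}t_j^{-1}$, with $C_\mu$ independent of $t$. It follows that

$$F(t)\le\log C_\mu-\min\Big(\frac kn,1-\frac kn\Big)\sum_j|\log t_j|.$$

So $F$ attains its maximum. Fix a maximizer $t$, put $\phi=\phi_t$, and let $\nu$ be the log-concave measure $e^{-\phi}\mu/Z(\phi)$. Stationarity gives

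$$t_j\,\mathbb E_\nu|f_j|=k/n\quad\text{for all }j,\qquad\text{and so}\qquad\mathbb E_\nu\phi=k. \tag{6}$$

Let $S=\mathbb E_\nu\theta\theta^\top$. Neither $\phi$ nor $S$ depends on the target.

**Step 2: each centroid is short.** Let $K$ fit the row $y$, and let $m$ be the mean of $\mu_K$. Lemma B.1 with $\psi=\phi/2$, Jensen's inequality and (6) give

$$6T\le\log\mathbb E_\nu e^{\phi/2}\le\tfrac12\mathbb E_K\phi+3T.$$

Thus $\mathbb E_K\phi\ge6T$.

Now let $\ell$ be linear with $\|\ell\|_{L^2(\nu)}\le c_0$. By Jensen's inequality, (F2) and $\phi\ge0$,

$$Z(\phi-\ell)\ge e^{-1}Z(\phi),\qquad Z(2\phi-2\ell)\le Z(\phi-2\ell)\le eZ(\phi).$$

Lemma B.1 with $\psi=\phi-\ell$ gives $\ell(m)\le\mathbb E_K\phi+3T+2\le2\mathbb E_K\phi$. Taking the supremum over $\ell$,

$$|S^{-1/2}m|\le2\,\mathbb E_K\phi/c_0. \tag{7}$$

**Step 3: a large average margin.** Let $w_y$ be the unit vector along $S^{-1/2}m$, and let $v_j$ be the unit vector along $S^{1/2}a_j$. By (F2) and (6), $|S^{1/2}a_j|\le C_0k/(nt_j)$.

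The quantity $\mathbb E_K|f_j|$ is at most the absolute mean plus the standard deviation. So (2) implies $y_jf_j(m)\ge\frac\delta2\mathbb E_K|f_j|$. Together with (7), this gives

$$\frac1n\sum_jy_j\langle w_y,v_j\rangle\ge\frac{c_0}{2\mathbb E_K\phi}\sum_j\frac{t_j}{C_0k}\cdot\frac\delta2\,\mathbb E_K|f_j|=\frac{c_0\delta}{48C_0T}.$$

For any unit vectors, $\sum_{y,j}y_j\langle w_y,v_j\rangle\le\|Y\|\sqrt{Mn}$. Summing the last display over the rows proves the theorem. ∎

### C.3 Proof of Theorem 5.4

The predictions are linear in $v=(u_i-u_i')_i\in\mathbb R^{P(d+1)}$. Forster's theorem says that the parities have sign-rank at least $2^{d/2}$. So if $P(d+1)<2^{d/2}$, some parity cannot be represented at all. Assume from now on that $P(d+1)\ge2^{d/2}$.

Let $a_j$ denote the feature vector of $x_j$ in the variable $v$, so that $|a_j|^2\le P$. By Parseval's identity, some parity $y$, depending only on the $w_i$, satisfies

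$$\Big|\frac1n\sum_jy_ja_j\Big|\le\sqrt P\,2^{-d/2}. \tag{8}$$

**Step 1: the covariance before the label cuts.** Fix cones $Q_i$. They have nonempty interior, since the version space has positive volume. Rescale the ball to radius $\sqrt{N+2}$, which does not affect (2).

The uniform measure on the ball restricted by the cones then has the same second moments as the standard Gaussian restricted by the cones. Indeed, both have the same law of direction and an independent radius of mean square $N$.

Hence $v$ is log-concave with mean zero and covariance $\Sigma=\mathrm{diag}(2\Gamma_1,\dots,2\Gamma_P)$. Here $\Gamma_i$ is the covariance of a standard Gaussian vector $u$ conditioned on $Q_i$. We claim that

$$c\,d^{-2}\,w_iw_i^\top\preceq\Gamma_i\preceq I. \tag{9}$$

The upper bound is the Brascamp–Lieb variance inequality. For the lower bound, $|u|$ is independent of $u/|u|$ and has variance at least $c$. Therefore

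$$a^\top\Gamma_ia\ge c\,\mathbb E\langle a,u/|u|\rangle^2\ge c\,\mathbb E\langle a,\zeta\rangle^2,$$

where $\zeta$ is uniform on the intersection of $Q_i$ with the unit ball.

In every direction, a convex body in $\mathbb R^{d+1}$ lies within $d+2$ standard deviations of its centroid (Kannan et al., 1995). Our body contains $w_i$, so $\langle a,w_i\rangle^2\le(d+3)^2\,\mathbb E\langle a,\zeta\rangle^2$. This proves (9).

**Step 2: reduction to a spectral tail.** Let $\tau_r$ denote the sum of the eigenvalues of a matrix after the $r$ largest. Put

$$\psi_i=\big(\langle w_i,x_j\rangle_+\big)_j,\qquad\widehat H=\frac1{nP}\sum_i\psi_i\psi_i^\top,\qquad b_j=\Sigma^{1/2}a_j.$$

By (9), we have $|b_j|^2\le2P$, and the Gram matrix of the $b_j$ dominates $c\,d^{-2}nP\widehat H$.

Apply Proposition 4.2 to $\Sigma^{-1/2}v$, and let $m$ be the mean of $v$ after the label cuts. We obtain $|m|\le CT$ and a subspace $W$ of dimension at most $r=\lceil CT\rceil$. If (2) holds, then

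$$\frac1n\sum_jy_j\langle a_j,m\rangle\ge\frac{c\delta}n\sum_j\mathrm{dist}(b_j,W)\ge\frac{c\delta}{n\sqrt{2P}}\sum_j\mathrm{dist}(b_j,W)^2\ge c\delta\,d^{-2}\sqrt P\,\tau_r(\widehat H).$$

The last step is the Eckart–Young theorem. Comparing with (8),

$$T\ge c\,\delta\,d^{-2}\,2^{d/2}\,\tau_r(\widehat H). \tag{10}$$

**Step 3: the tail is large.** Let $H=\mathbb E\widehat H$. The arc-cosine formula (Cho & Saul, 2009) gives

$$nH_{jl}=\frac{\Phi(\langle x_j,x_l\rangle)}{d+1},\qquad\Phi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.$$

We have $\Phi(0),\Phi'(0)>0$ and $\Phi''(t)=(2\pi\sqrt{1-t^2})^{-1}$. So all Taylor coefficients of $\Phi$ are nonnegative, and the coefficient of even order $k\ge2$ is at least $ck^{-5/2}$.

Distinct points of the cube satisfy $|\langle x_j,x_l\rangle|\le1-2/(d+1)$. For $k=2(d+1)^2$, diagonal dominance shows that the matrix $(\langle x_j,x_l\rangle^k)$ dominates $I/2$. The other entrywise powers are positive semidefinite. Thus $nH\succeq c\,d^{-6}I$, and $\tau_r(H)\ge c\,d^{-6}$ whenever $r\le n/2$.

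Each matrix $\psi_i\psi_i^\top/n$ has trace and Frobenius norm at most one. By Chebyshev's inequality, with probability at least $0.99$,

$$|\mathrm{tr}(\widehat H-H)|+\|\widehat H-H\|_F\le C/\sqrt P.$$

Recall that $\tau_r(H)$ is the minimum of $\mathrm{tr}(H(I-\Pi))$ over projections $\Pi$ of rank $r$. On this event, therefore, $\tau_r(\widehat H)\ge\tau_r(H)-C\sqrt{r/P}$ for all $1\le r\le n$.

Let $c'$ be a small absolute constant. If $r\le c'd^{-13}2^{d/2}$, then $\tau_r(\widehat H)\ge c\,d^{-6}$, and (10) finishes the proof. Otherwise the claim follows from $r=\lceil CT\rceil$. ∎

### C.4 Proof of Proposition 5.5

For (a) and (b), use one coordinate $\theta_y$ per row and put $f_\theta(x_j)=\sum_y\theta_yy_j$. Give all coordinates independent densities $\frac12e^{-|t|}$.

(a) Add $k=\lceil6\delta\sqrt M\rceil$ further coordinates $\zeta_i$ with the same law. For the target $y$, use the cuts

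$$\zeta_1,\dots,\zeta_k\ge0,\qquad\theta_y\ge\sum_i\zeta_i.$$

Their normals serve as the feature vectors of synthesized points labeled $+1$.

After conditioning, the $\zeta_i$ and $\theta_y-\sum_i\zeta_i$ are independent exponential variables, with rates 2 and 1 respectively. So $y_jf_\theta(x_j)$ has mean $k/2+1$ and variance at most $k/4+2M$. This implies (2).

(b) There are at most $\min(n,2^M)$ distinct columns. Put $s=C\sqrt{M\log2n}$. By Bernstein's inequality, with probability at least $1/2$ we have $|\sum_{y'\ne y}\theta_{y'}y'_j|\le s$ for all $j$.

Independently, $\theta_y>s$ with probability $e^{-s}/2$. So the correct classifiers have mass at least $e^{-s}/4$. Each cut at a contested point multiplies the remaining mass by at most $3/4$, which gives the bound.

(c) Let $\mathcal Y$ consist of the rows of $Y$ and their negatives. Put $f_\theta(x_j)=\theta_j$, and take a variant of the cropped cube of Chvátal et al. (1989):

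$$\mathcal T^0=\big\{\theta\in[-1,1]^n:\langle h,\theta\rangle\le n-1\text{ for all }h\in\{\pm1\}^n\setminus\mathcal Y\big\}.$$

This body is centrally symmetric. The corner removed at $h$ lies in the open orthant of $h$. The integral of $\theta_j$ over that corner is $\beta h_j$, where $\beta>0$ depends only on $n$.

After cuts at an index set $J$, every $j\notin J$ therefore satisfies

$$\int_{\mathcal T^t}\theta_j\,d\theta=-\beta\sum_{h\notin\mathcal Y,\ h_J=y_J}h_j=\beta\sum_{h\in\mathcal Y,\ h_J=y_J}h_j.$$

So the centroid predicts by majority vote among the surviving members of $\mathcal Y$. On $J$ it is correct. Each error, including a tie, removes at least half of the survivors, and the target always survives. ∎

**Neutrality is needed.** Keep the features $f_\theta(x_j)=\sum_y\theta_yy_j$, but start from the simplex $\{\theta\ge0:\sum_y\theta_y\le1\}$. The single zero-margin cut $\theta_y\ge\frac23\sum_{y'}\theta_{y'}$ makes almost every remaining point correct for $y$.

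## D Deferred Proofs in Section 6

### D.1 Proof of Theorem 6.1

Let $N=\dim Q$ and $\kappa=1/(16e^2qR^2)$. Hölder's inequality gives

$$|f_\theta(x)|\le\|\theta\|_1\le B^{1/q}\|\theta\|_p\le e\|\theta\|_p. \tag{11}$$

In particular $R\ge1$, so $\kappa<1$.

The space $\ell_p(\ell_2)$ embeds isometrically in $L_p$, and $1<p\le2$. The inequality of Ball et al. (1994) therefore applies:

$$\Big\|\frac{\theta+\theta'}2\Big\|_p^2+(p-1)\Big\|\frac{\theta-\theta'}2\Big\|_p^2\le\frac{\|\theta\|_p^2+\|\theta'\|_p^2}2. \tag{12}$$

Consider a cut at a contested point $(x,y)$. Let $A=\{\theta\in\mathcal T^t:yf_\theta(x)\le0\}$. For $\theta\in A$ and $\theta'\in\mathcal T^{t+1}$, (11) gives $\|\theta-\theta'\|_p\ge1/e$. Since $p-1\ge1/q$, (12) shows that their midpoint has norm at most $2R\sqrt{1-\kappa}$.

The midpoint lies in $Q$ and satisfies all earlier cuts. Both properties survive dilation by a factor greater than one. Hence

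$$\tfrac12(A+\mathcal T^{t+1})\subseteq\sqrt{1-\kappa}\;\mathcal T^t.$$

Put $\beta=\mathrm{vol}(\mathcal T^{t+1})/\mathrm{vol}(\mathcal T^t)$. The set $A$ has at least a quarter of the volume of $\mathcal T^t$, so the Brunn–Minkowski inequality gives $\beta\le4e^{-\kappa N}$. Also $\beta\le3/4$. Consequently

$$\beta^6\le(3/4)^5\cdot4e^{-\kappa N}\le e^{-\kappa N}.$$

Now put $\lambda=1/(2+2eR)$. Since $2\theta^*\in\mathcal T^0$, the set $2(1-\lambda)\theta^*+\lambda\mathcal T^0$ lies in $\mathcal T^0$. By (11), its points have margin at least $2(1-\lambda)-2eR\lambda=1$ on every labeled point. So no cut removes any of it.

After $T$ cuts at contested points, we thus have $\lambda^N\le e^{-\kappa NT/6}$. This gives $T\le96e^2qR^2\log(2+2eR)$, and $96e^2<710$. ∎

### D.2 Proof of Corollary 6.2

Part (i) is Theorem 5.3 with $M=2^d$ and $\delta=1/10$, together with the remark after Definition 3.1.

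For (ii), the empty parity is a single constant neuron. For $I\ne\emptyset$, put $s=\sum_{i\in I}(1-z_i)/2$. On the cube,

$$\prod_{i\in I}z_i=1-2(s)_++4\sum_{j=1}^{|I|-1}(-1)^{j+1}(s-j)_+.$$

Each neuron here, including the constant, has the form $\langle w,x\rangle_+$ with $|w|\le d\sqrt{d+1}$. Add its weight vector, multiplied by the absolute value of its coefficient, to the block for its pattern and sign. This produces $\theta^*\in Q$ with margin one and $\|\theta^*\|_1=O(d^{5/2})$.

The cube has $2^{O(d^2)}$ halfspace patterns, so $\log B=O(d^2)$. Theorem 6.1 now gives $O(d^7\log d)$ cuts. ∎
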